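# Natural Proofs with Lemmas and Stratified Definitions Capture Feasible Reasoning about Pointer Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** FO-completeness describes what natural proofs establish without inductive lemmas. We determine what they establish with quantifier-free lemmas and stratified, quantifier-free auxiliary definitions. Over any background theory, these prove every quantifier-free goal that follows from first-order induction with arbitrarily nested quantifiers over locations. We then consider a separation logic with determined heaplets that has no disjunction and no data-valued measures, and whose immutable data are accessed through universally axiomatized relations such as key comparison. We show that a verification condition in this logic is provable exactly when its validity on finite heaps is a theorem of $V^1$, the standard theory of polynomial-time reasoning. The same holds for Hoare triples of unannotated loop programs over this logic, when invariants may refer to a ghost log. The auxiliary definitions are necessary: without them, even quantified lemmas cannot prove that two lists on the same cells have lengths of equal parity.

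## 1 Introduction

Automatic verifiers for heap-manipulating programs must reason about recursive definitions, and validity under their least fixpoint semantics is not recursively enumerable. Murali, Balakrishnan, Councilman and Madhusudan [17] propose a weaker standard, *FO-completeness*: a verifier should prove everything that holds for arbitrary fixpoints. They meet this standard for a frame logic and for a separation logic with determined heaplets, SL-FL. Their engine is *natural proofs* [16, 22], which instantiates definitions on terms and passes the result to an SMT solver.

FO-completeness accounts for only part of this method. Facts that need induction are supplied as *inductive lemmas*. The benchmarks of [17] on sorting, circular lists, search trees, treaps and red-black trees all come with such lemmas. Lemmas and definitions must be quantifier-free, and definitions may take only locations as parameters. These restrictions make instantiation complete, but we know of no result that says how much proving power they cost. Lemma synthesis is complete only relative to the existence of suitable lemmas [18]. We therefore ask:

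> *Which theorems about heaps can natural proofs establish with the help of inductive lemmas?*

***The notion of feasible completeness.*** A useful answer should not mention instantiation, or the shape of lemmas. We take ours from proof complexity. Cook's theory PV [7] formalizes arguments that use induction on polynomial-time properties. The theory $V^1$, the two-sorted form of Buss's $S^1_2$, allows induction on NP properties and has the same universal theorems [6, 10]. A proof in $V^1$ may count, sort, number the cells of the heap, build auxiliary tables and run polynomial-time algorithms.

We call a statement about heaps *feasibly valid* if $V^1$ proves that it holds on all finite heaps under least fixpoint semantics. A method is *feasibly complete* if it proves all feasibly valid statements.

*Our main result is that, for the pointer logic described below, natural proofs with lemmas and stratified auxiliary definitions prove exactly the feasibly valid verification conditions.*

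***Completeness for first-order induction.*** We first show that quantifiers over locations are never needed in lemmas (Theorem 4.2). This holds for every background theory, and in the presence of measures such as key sets and minima. An existential quantifier can be imitated by a recursive search along pointers, but no term of the language names the location found. We show that the lemma rule itself supplies the elimination rule for this quantifier.

***Feasibly complete verification conditions.*** The exact characterization (Theorem 5.1) concerns SL-FL without disjunction and without data-valued measures. Data are immutable and are accessed through relations with finitely many universal axioms. Otherwise the recursive definitions are arbitrary. They may describe shared and overlaid structures of unbounded treewidth, and verification conditions may involve mutation, allocation and calls.

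The proof exploits two design choices of [17]. Determined heaplets provide a definable order on the heaplet of a precondition, from which we build a model of arithmetic. Location-only parameters keep every auxiliary definition computable in polynomial time, which gives the converse.

***Feasibly complete program verification.*** We extend the characterization to loop programs over the same logic that come without invariants (Theorem 6.1). If a ghost log is kept, a triple is feasibly valid exactly when it has quantifier-free invariants whose verification conditions are provable.

Our system takes two liberties beyond the presentation in [17]. An auxiliary definition may negate predicates defined earlier, much as the definitions of [17] test supports and measures defined earlier. Also, definitions and lemmas may mention every symbol of a verification condition, so they may relate several heaps. Every proof obligation stays in the fragment for which natural proofs are complete.

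## 2 A Source of Incompleteness in Proofs by Lemmas

One might hope that enough lemmas about the *given* definitions would suffice. This fails on a small example. The formal definitions follow in Section 3.

Let $\mathit{Even}_f(x)$ and $\mathit{Odd}_f(x)$ be the mutually recursive predicates for lists of even and odd length along the pointer $f$. Conjunction in separation logic forces equal heaplets. So the entailment

$$\mathit{Even}_f(a)\wedge \mathit{Odd}_g(b)\ \models\ \mathit{false} \tag{1}$$

says that two lists threaded through the same cells cannot differ in parity.

**Theorem 2.1 (Proof in Appendix A).** *Entailment (1) does not follow from the fixpoint equations and induction schema of its own definitions, even if induction formulas contain arbitrarily nested quantifiers over locations. It is provable by quantifier-free lemmas when stratified auxiliary definitions are allowed.*

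A feasibly complete method must therefore be able to introduce definitions as well as lemmas.

## 3 Natural Proofs, Assertions and Bounded Arithmetic

This section fixes notation. The material is adapted from [10, 16, 17, 18].

### 3.1 Natural Proofs with Lemmas

A signature has a foreground sort $\mathit{Loc}$ and some background sorts. It has finitely many constants, including $\mathit{nil}$, and finitely many *pointers* $f:\mathit{Loc}\to\mathit{Loc}$. Every other function symbol has a background sort as its range. The background sorts are constrained by a first-order theory $T$ that does not mention $\mathit{Loc}$.

Outside $T$, **all variables range over locations**. Program variables of any sort are constants. Terms and formulas may use if-then-else ($\mathit{ite}$) with quantifier-free guards.

A *block* is a finite system $R_i(\bar x_i):=_{\mathit{lfp}}\rho_i$ with quantifier-free bodies. The $R_j$ occur in these bodies only positively, and not in guards. A *library* is a sequence of blocks, each of which may use the predicates of earlier blocks without restriction.

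A *problem* consists of $T$, a finite library $D$, a finite set $\Gamma$ of quantifier-free axioms, and a ground quantifier-free goal $\varphi$. Axioms are read universally. Recursive *functions*, such as supports and key sets, enter through their defining equations in $\Gamma$.

**Definition 3.1.** The formulas *derivable* over a library form the least set of quantifier-free formulas that contains $\Gamma$ and the fixpoint equations $R_i(\bar x_i)\leftrightarrow\rho_i$, and is closed under two rules.

- **(FO)** Derive any quantifier-free consequence of $T$ and the universal closures of finitely many derivable formulas.
- **(Ind)** Take a block and quantifier-free formulas $\psi_i(\bar x_i,\bar z)$. Let $\rho_i[\bar\psi]$ result from replacing each $R_j(\bar t)$ by $R_j(\bar t)\wedge\psi_j(\bar t,\bar z)$. From all the formulas $\rho_i[\bar\psi]\to\psi_i$, derive each $R_i(\bar x_i)\to\psi_i$.

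The goal is *provable* if it is derivable over some finite extension of $D$.

Rule (Ind) is the pre-fixpoint rule of [16, 18]. Every use of (FO) can be certified by instantiating its premises on finitely many terms and checking a quantifier-free formula modulo $T$ [16]. When this check is decidable, all provable goals can thus be enumerated using only decidable queries.

### 3.2 Assertions and Verification Conditions

Outside Section 4, the background consists of a sort $\mathit{Set}$ with $\emptyset,\cup,\cap,\setminus$. Its axioms say that sets form a Boolean algebra and that $u\mapsto\{u\}$ maps locations injectively to atoms. We write $u\in s$ for $\{u\}\subseteq s$.

We also allow finitely many *data relations* on locations. They are constrained by finitely many universal axioms that mention only these relations and do not use equality. The main example is comparison of keys, axiomatized as a total preorder.

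***Assertions.*** Let $\delta$ range over Boolean combinations of equalities and data relations on variables and $\mathit{nil}$. The table lists the assertions $\alpha$, each with its truth formula $\lceil\alpha\rceil$ and its support term $\mathit{Sp}(\alpha)$.

| $\alpha$ | $\lceil\alpha\rceil$ | $\mathit{Sp}(\alpha)$ |
|---|---|---|
| $\delta$ | $\delta$ | $\emptyset$ |
| $\exists y.(x\xrightarrow{f}y:\beta)$ | $x\ne\mathit{nil}\wedge\lceil\beta\rceil[f(x)/y]$ | $\{x\}\cup\mathit{Sp}(\beta)[f(x)/y]$ |
| $\beta*\gamma$ | $\lceil\beta\rceil\wedge\lceil\gamma\rceil\wedge\mathit{Sp}(\beta)\cap\mathit{Sp}(\gamma)=\emptyset$ | $\mathit{Sp}(\beta)\cup\mathit{Sp}(\gamma)$ |
| $\beta\wedge\gamma$ | $\lceil\beta\rceil\wedge\lceil\gamma\rceil\wedge\mathit{Sp}(\beta)=\mathit{Sp}(\gamma)$ | $\mathit{Sp}(\beta)\cup\mathit{Sp}(\gamma)$ |
| $\beta\mathbin{\wedge\!\!\wedge}\gamma$ | $\lceil\beta\rceil\wedge\lceil\gamma\rceil$ | $\mathit{Sp}(\beta)\cup\mathit{Sp}(\gamma)$ |
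| $\mathit{ite}(\delta,\beta,\gamma)$ | $\mathit{ite}(\delta,\lceil\beta\rceil,\lceil\gamma\rceil)$ | $\mathit{ite}(\delta,\mathit{Sp}(\beta),\mathit{Sp}(\gamma))$ |
| $R(\bar x)$ | $R(\bar x)$ | $\mathit{Sp}_R(\bar x)$ |

A system of definitions $R(\bar x):=\rho_R$, whose bodies are assertions, contributes one block $R(\bar x):=_{\mathit{lfp}}\lceil\rho_R\rceil$ and the axioms $\mathit{Sp}_R(\bar x)=\mathit{Sp}(\rho_R)$. For example, abbreviating $\exists z.(x\xrightarrow{f}z:z=y)$ by $x\xrightarrow{f}y$, lists are defined by

$$\mathit{List}_f(x):=\mathit{ite}\big(x=\mathit{nil},\ \mathit{true},\ \exists y.(x\xrightarrow{f}y:\ x\xrightarrow{f}y*\mathit{List}_f(y))\big).$$

***Verification conditions.*** Let $\alpha_1,\dots,\alpha_m,\beta$ be assertions applied to constants. A *footprint* is a term built by $\cup,\cap,\setminus$ from $\emptyset$, the $\mathit{Sp}(\alpha_i)$, and singletons of constants. A *heap VC* is a goal

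$$\lceil\alpha_1\rceil\wedge\dots\wedge\lceil\alpha_m\rceil\wedge\eta\ \to\ \lceil\beta\rceil\wedge\mathit{Sp}(\beta)\bowtie A. \tag{2}$$

Here $\bowtie$ is $=$ or $\subseteq$, and $A$ is a footprint. The formula $\eta$ is a Boolean combination of equations between footprints, and of equalities and data relations on terms $c$ and $f(c)$ with $c$ a constant. A heap VC may come with finitely many *update axioms* $u\notin X\to f'(u)=f(u)$, where $X$ is a footprint.

The conditions generated in [17] for these assertions take this form once each intermediate heap has its own pointer symbols and its own copy of the definitions.

- A mutation $y.f:=x$ gives an update axiom with $X=\{y\}$, and the fact $f'(y)=x$.
- A call gives update axioms in which $X$ is the support of the callee's precondition. That precondition, which is proved separately, joins the callee's postcondition among the $\alpha_i$.
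- A check $y\in A$ is expressed by putting $y\notin A$ in $\eta$ and taking $\beta=\mathit{false}$.

We do not need the frame conditions of [17].

### 3.3 Bounded Arithmetic

The two-sorted theories of [10] speak about numbers and finite sets of numbers. Relations are coded by pairing. A $\Sigma^B_0$ formula has only bounded number quantifiers, and a $\forall\Sigma^B_0$ sentence is the universal closure of one. We use three facts from [10].

- **(F1)** The theory $\mathit{VP}$ consists of basic axioms, comprehension for $\Sigma^B_0$ formulas, and the axiom that every monotone circuit has an evaluation. The basic axioms hold whenever the numbers form a discrete linear order with least element $0$ and successor $x+1$, addition and multiplication satisfy their recursion equations and $x\le x+y$, sets are extensional, and $|X|$ is one more than the largest element of $X$, or $0$ if $X$ is empty.
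- **(F2)** $V^1$ extends $\mathit{VP}$, and both prove the same $\forall\Sigma^B_0$ sentences.
- **(F3)** $\mathit{VP}$ defines the polynomial-time functions, and proves comprehension and induction for $\Sigma^B_0$ formulas that use them. In particular, it proves the elementary laws of cardinality. It also proves that iterating a positive $\Sigma^B_0$ operator on a bounded domain reaches a fixpoint contained in every pre-fixpoint.

A *finite heap* in a model $K$ of $\mathit{VP}$ is a nonempty interval $[0,n)$ with constants, pointers and data relations that are coded in $K$ and satisfy the data axioms. Its *standard expansion* interprets $\mathit{Set}$ by the subsets of $[0,n)$ in $K$. It computes the relations $u\in\mathit{Sp}_R(\bar x)$, and then each block in turn, by iteration from the empty relations.

**Definition 3.2.** For a heap VC $\varphi$, the sentence $\mathit{Val}(\varphi)$ says that $\varphi$ holds in every standard expansion of a finite heap that satisfies the update axioms. We call $\varphi$ *feasibly valid* if $V^1\vdash\mathit{Val}(\varphi)$.

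By quantifying universally over the tables that record the iterations, we write $\mathit{Val}(\varphi)$ as a $\forall\Sigma^B_0$ sentence.

## 4 Quantifier-Free Lemmas Are Complete for First-Order Induction

In this section the problem is arbitrary. *Definable* means definable by a formula with location parameters.

An *existential operator* is a finite system $X_i(\bar x_i)\Leftarrow\eta_i$. Each $\eta_i$ is built by $\wedge,\vee,\exists$ from atoms $X_j(\bar t)$ and from arbitrary formulas, with parameters, that do not mention $\bar X$. Every block is equivalent to such a system. A fixpoint is *definably least* if it is definable and is contained in every definable pre-fixpoint.

**Definition 4.1.** An *inductive model* is a model of $T$ and $\Gamma$, possibly with additional relation symbols on locations, in which

1. every block of $D$ is interpreted by a definably least fixpoint, and
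2. every existential operator has a definably least fixpoint.

The first condition expresses the fixpoint equations and the *induction schema* of $D$.

**Theorem 4.2.** *A goal is provable if and only if it holds in all inductive models. In particular, it is provable whenever it follows from $T$, $\Gamma$, the fixpoint equations, and the induction schema for formulas with arbitrary quantifiers over locations.*

### 4.1 Simulating Quantifiers by Search

For each quantifier-free $\theta(x,\bar z)$, consider the following definitions, in which $f$ ranges over all pointers:

$$\mathit{Reach}(x,y):=_{\mathit{lfp}}x=y\vee\bigvee_f\mathit{Reach}(f(x),y),$$

$$\mathit{Ex}_\theta(x,\bar z):=_{\mathit{lfp}}\theta(x,\bar z)\vee\bigvee_f\mathit{Ex}_\theta(f(x),\bar z).$$

Extend $D$ to a countable library $D^\omega$ that contains a fresh copy of every block expressible in its own symbols. Write $\vdash$ for derivability over some finite initial part of $D^\omega$.

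**Lemma 4.3.**

1. $\vdash\mathit{Reach}(x,y)\to\mathit{Reach}(x,f(y))$.
2. $\vdash\mathit{Reach}(x,y)\wedge\theta(y,\bar z)\to\mathit{Ex}_\theta(x,\bar z)$.
3. *Let $c$ be a constant, and let the variable $v$ occur in neither $\chi$ nor $\bar t$. If $\vdash\chi\wedge\mathit{Reach}(c,v)\to\neg\theta(v,\bar t)$, then $\vdash\chi\to\neg\mathit{Ex}_\theta(c,\bar t)$.*

*Proof.* For (1) and (2), apply (Ind) to $\mathit{Reach}$, with $\psi$ equal to $\mathit{Reach}(x,f(y))$ and to $\theta(y,\bar z)\to\mathit{Ex}_\theta(x,\bar z)$ respectively. The premises follow from the fixpoint equations.

For (3), take $x,\bar z$ fresh and apply (Ind) to $\mathit{Ex}_\theta$ with

$$\psi(x,\bar z):=\neg\big(\chi\wedge\bar z=\bar t\wedge\mathit{Reach}(c,x)\big).$$

The hypothesis gives $\theta(x,\bar z)\to\psi(x,\bar z)$, and (1) gives $\psi(f(x),\bar z)\to\psi(x,\bar z)$. Hence $\vdash\mathit{Ex}_\theta(x,\bar z)\to\psi(x,\bar z)$. Substitute $c,\bar t$ for $x,\bar z$. ∎

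### 4.2 Proof of Theorem 4.2

***Soundness.*** In an inductive model, interpret the auxiliary blocks one after another by definably least fixpoints. This creates no new definable relations. Rule (FO) preserves truth. So does (Ind): for each value of $\bar z$, its premises make the relations $R_i\wedge\psi_i$ a definable pre-fixpoint.

***Completeness.*** Suppose $\nvdash\varphi$. We construct an inductive model of $\neg\varphi$.

*Step 1: witnesses.* Enumerate all atoms $\mathit{Ex}_\theta(c,\bar t)$, where $c$ is a location constant and $\bar t$ may contain variables. Put $\chi_0=\neg\varphi$. For the $i$-th atom, choose a fresh variable $v$ and put

$$\chi_{i+1}:=\chi_i\wedge\big(\mathit{Ex}_\theta(c,\bar t)\to\mathit{Reach}(c,v)\wedge\theta(v,\bar t)\big).$$

If $\vdash\neg\chi_{i+1}$, then both $\chi_i\to\mathit{Ex}_\theta(c,\bar t)$ and $\chi_i\wedge\mathit{Reach}(c,v)\to\neg\theta(v,\bar t)$ are derivable. Lemma 4.3(3) then gives $\vdash\neg\chi_i$. So no $\neg\chi_i$ is derivable. By (FO) and compactness, some model of $T$ and of all derivable formulas has an assignment that satisfies every $\chi_i$.

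Let $G(x):=\bigvee_c\mathit{Reach}(c,x)$. Form $M$ by keeping the background sorts of this model, and keeping those locations that are values of terms and satisfy $G$. These locations include the constants, and are closed under pointers by Lemma 4.3(1). No other function symbol returns a location, so $M$ is a substructure. It satisfies $T$, all derivable formulas, $\neg\varphi$ and $\forall x.\,G(x)$.

*Step 2: quantifier elimination.* By Lemma 4.3(2) and the choice of the $\chi_i$,

$$M\models\big(\exists x.\,\theta(x,\bar z)\big)\leftrightarrow\bigvee_c\mathit{Ex}_\theta(c,\bar z).$$

So every formula is equivalent in $M$ to a quantifier-free one.

Moreover, for quantifier-free $\theta$, the formula $\forall\bar x.\,\theta(\bar x,\bar z)$ has a quantifier-free equivalent $\chi(\bar z)$ such that

$$\vdash\chi(\bar z)\wedge G(\bar x)\to\theta(\bar x,\bar z). \tag{3}$$

For one variable, take $\chi=\bigwedge_c\neg\mathit{Ex}_{\neg\theta}(c,\bar z)$ and use Lemma 4.3(2). For several variables, iterate.

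*Step 3: every block of $D^\omega$ is definably least.* Let the formulas $\psi_i(\bar x_i,\bar b)$ define a pre-fixpoint of a block. By Step 2 we may take them quantifier-free. Let $\rho_i(\bar\psi)$ be $\rho_i$ with each $R_j$ replaced by $\psi_j$. By (3), there is a quantifier-free $\chi(\bar z)$, true of $\bar b$, such that for every $i$,

$$\vdash\chi\wedge G(\bar x_i)\wedge\rho_i(\bar\psi)\to\psi_i .$$

Put $\psi_i':=(\chi\wedge G(\bar x_i)\to\psi_i)$. Under the assumptions $\chi$ and $G(\bar x_i)$, every location term in $\rho_i$ satisfies $G$, by Lemma 4.3(1). Under these assumptions $\rho_i[\bar\psi']$ therefore implies $\rho_i(\bar\psi)$, and hence $\psi_i$.

These are the premises of (Ind) for $\bar\psi'$, so $\vdash R_i(\bar x_i)\to\psi_i'$. In $M$, at $\bar z=\bar b$, this says that $R_i$ is contained in $\psi_i(\cdot,\bar b)$.

*Step 4: existential operators.* Let $\Phi$ be the operator $X_i\Leftarrow\eta_i$. By Step 2, assume that its side formulas are quantifier-free. For each subformula $\exists y.\,\zeta(y,\bar w)$, introduce a predicate $S_\zeta$. Let $\eta^\flat$ result from $\eta$ by replacing each outermost $\exists y.\,\zeta$ with $\bigvee_cS_\zeta(c,\bar w)$. Then $D^\omega$ contains a copy of the block

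$$X_i:=_{\mathit{lfp}}\eta_i^\flat,\qquad S_\zeta(y,\bar w):=_{\mathit{lfp}}\zeta^\flat(y,\bar w)\vee\bigvee_fS_\zeta(f(y),\bar w).$$

The parameters of $\Phi$ are additional arguments, which are passed unchanged and which we suppress.

As in Lemma 4.3(2), $\vdash\mathit{Reach}(x,y)\wedge\zeta^\flat(y,\bar w)\to S_\zeta(x,\bar w)$. By structural induction, $\eta$ implies $\eta^\flat$ in $M$. So the interpretation of $\bar X$ is a pre-fixpoint of $\Phi$.

Let $\bar Y$ be any definable pre-fixpoint of $\Phi$. Interpret $\bar X$ by $\bar Y$, and $S_\zeta(y,\bar w)$ by the truth value of $\exists y'.\,\zeta(y',\bar w)$ under $\bar Y$. At all other parameter values, take the full relations. This is a definable pre-fixpoint of the block, so $\bar X\subseteq\bar Y$ by Step 3. The choice $\bar Y=\Phi(\bar X)$ shows that $\bar X$ is a fixpoint. Hence $M$ is inductive. ∎

## 5 Feasibly Complete Verification Conditions

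**Theorem 5.1.** *A heap VC, in the sense of Section 3.2, is provable if and only if it is feasibly valid.*

One direction rests on the following observation.

**Lemma 5.2.** *Let $K\models\mathit{VP}$. The standard expansion of a finite heap in $K$, with a symbol added for each relation on $[0,n)$ in $K$, satisfies both conditions of Definition 4.1.*

*Proof.* Quantifiers over locations, and equations between set terms, translate to quantifiers bounded by $n$. So the definable relations are exactly those in $K$, and existential operators are positive $\Sigma^B_0$ operators. Apply (F3). ∎

### 5.1 Heaplets in Inductive Models

For the other direction, we find a model of $\mathit{VP}$ inside an arbitrary inductive model $M$. There are two difficulties. Heaplets in $M$ may be infinite, and a set in $M$ need not be determined by its *members* $\mathrm{mem}(s)=\{u:u\in s\}$.

Call a definable set *definably finite* if it has a definable linear order in which every nonempty definable subset has a least and a greatest element. This property passes to definable subsets, to binary unions (concatenate the orders), to definable images (compare least preimages), and to finite products (order lexicographically).

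By a *named set* we mean the value of a set term at some locations. Call a named set *solid* if it is disjoint from every named set without members. Solid sets are closed under $\cup,\cap,\setminus$, and a solid set without members is empty. Since singletons are atoms, $\mathrm{mem}$ commutes with these operations. Hence equality, inclusion and disjointness of solid sets are determined by their members.

The next three lemmas are proved in Appendix B.

**Lemma 5.3 (Heaplets).** *If an assertion is true in $M$ at some locations, its support there is solid and has a definably finite set of members.*

**Lemma 5.4 (Arithmetic).** *Let $B$ be a nonempty definably finite set of locations of $M$. There are a model $K\models\mathit{VP}$ and an identification of $B$ with an interval $[0,n)$ of $K$, under which the relations on $B$ definable in $M$ are exactly the relations on $[0,n)$ in $K$.*

**Lemma 5.5 (Transfer).** *Let $B$ and $K$ be as in Lemma 5.4, with $\mathit{nil}\in B$. Let $S$ be a finite heap in $K$ on $B$, with the $\mathit{nil}$ and data relations of $M$. Suppose that its pointers agree with those of $M$ on a definable set $C\subseteq B$. Then an assertion, at arguments in $B$, is true in $M$ with all members of its support in $C$ if and only if the same holds in the standard expansion of $S$. In that case the two supports have the same members.*

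### 5.2 Proof of Theorem 5.1

Suppose that $\varphi$ is provable. In any model of $V^1$, a standard expansion that satisfies the update axioms is an inductive model, by Lemma 5.2. It satisfies $\varphi$ by Theorem 4.2. So $\mathit{Val}(\varphi)$ holds in all models of $V^1$, and is a theorem of $V^1$.

Conversely, suppose that $V^1\vdash\mathit{Val}(\varphi)$. By (F2), $\mathit{VP}\vdash\mathit{Val}(\varphi)$. Let $M$ be an inductive model of the antecedent of (2). By Theorem 4.2, it suffices to show that $M$ satisfies the consequent.

Let $C$ consist of the location constants and the members of the $\mathit{Sp}(\alpha_i)$. Let $B$ be the union of $C$ and its images under the pointers. By Lemma 5.3, $B$ is definably finite, so Lemma 5.4 provides $K$. Define a finite heap $S$ on $B$, with the constants and data relations of $M$. Its pointers agree with those of $M$ on $C$, and are $\mathit{nil}$ elsewhere.

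By Lemma 5.5, every $\alpha_i$ is true in $S$, and every footprint has the same members in $S$ as in $M$. Footprints are solid, so $\eta$ holds in $S$. The update axioms hold in $S$ as well: on $C$ they are inherited from $M$, and outside $C$ both pointers are $\mathit{nil}$.

Since $K\models\mathit{Val}(\varphi)$, the assertion $\beta$ is true in $S$, and $\mathit{Sp}(\beta)\bowtie A$ holds there. In particular, its support lies in $C$. By Lemma 5.5, $\beta$ is true in $M$, and its support has the same members. Solidity gives $\mathit{Sp}(\beta)\bowtie A$ in $M$. ∎

**Corollary 5.6.** *Let $\varphi$ be a heap VC.*

1. *Suppose that $\varphi$ has a first-order proof which, besides its own axioms and induction schema, uses stratified least fixpoint predicates with arbitrary location quantifiers in their bodies, their induction schemas, and a linear order that makes $\mathit{Loc}$ definably finite. Then $\varphi$ is provable.*
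2. *If $\varphi$ is provable, the propositional formulas expressing its validity on heaps of size $n$ have extended Frege proofs of size polynomial in $n$.*

*Proof.* By (F3), the additional principles in (1) hold on finite heaps in every model of $V^1$, with the numerical order. So $\varphi$ is feasibly valid. For (2), the propositional translations of a $\forall\Sigma^B_0$ theorem of $V^1$ have polynomial-size extended Frege proofs [7, 10]. ∎

## 6 Feasibly Complete Program Verification

Theorem 5.1 takes the annotations of a program as given. We now ask when suitable annotations exist.

### 6.1 Programs and Logs

A *program* is a finite control-flow graph with an entry and an exit. Its edges carry the commands

$$x:=y,\qquad x:=y.f,\qquad y.f:=x,\qquad \mathit{alloc}(x),\qquad \mathit{free}(y),\qquad \mathit{assume}(\delta),$$

where an assigned value may also be $\mathit{nil}$. A state consists of the variables $\bar x$, the pointers $\bar f$ and the allocated set $A$. Allocation chooses a location outside $A\cup\{\mathit{nil}\}$ and sets its pointers to $\mathit{nil}$. A command that dereferences or frees $y$ can execute only if its *access condition* $y\in A$ holds.

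Fix a triple $\{\alpha\}\,P\,\{\beta\}$. Let $\mathit{Good}_q$ be the conjunction of the access conditions of the edges leaving the node $q$. If $q$ is the exit, add the conjunct $\lceil\beta\rceil\wedge\mathit{Sp}(\beta)=A$.

The triple is *feasibly valid* if $V^1$ proves the following $\forall\Sigma^B_0$ sentence: every finite execution on a finite heap that starts at the entry with $\lceil\alpha\rceil\wedge\mathit{Sp}(\alpha)=A$, and stops at a node $q$, ends in a state satisfying $\mathit{Good}_q$.

***Logged states.*** A logged state also has the following ghost components, which the program never reads.

- Frozen copies $\bar x^0,\bar f^0$ hold the initial variables and pointers. We write $\alpha^0$ for the precondition over these copies.
- A variable $\ell$ points to a list along a ghost pointer $\mathit{prev}$. We write $\mathit{Log}$ for $\mathit{List}_{\mathit{prev}}$.
- Each log cell $t$ *records* the variables in pointers $\mathit{val}_x(t)$, and the allocated set in a field $\mathit{al}(t)$.
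- A field $\mathit{tag}(t)$, of a finite background sort, holds an edge or the value $\mathit{start}$. The node recorded by $t$ is the target of that edge, or the entry.

The condition $\mathit{init}$ says that the frozen copies equal the originals, and that the log is a single cell, tagged $\mathit{start}$, which records the state.

The condition $\mathit{step}_e$ relates a logged state to a primed one. It executes the command of $e$ and chooses $\ell'\notin\mathit{Sp}_{\mathit{Log}}(\ell)\cup\{\mathit{nil}\}$. The ghost fields change only at $\ell'$, which points to $\ell$, is tagged $e$, and records the new state. In both conditions, statements that two fields agree are universal axioms of the problem.

***Annotations.*** An *annotation* consists of a library over logged states, extending the definitions above, and a ground quantifier-free formula $I_q$ for each node. Its verification conditions are:

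- **(Init)** $\lceil\alpha\rceil\wedge\mathit{Sp}(\alpha)=A\wedge\mathit{init}\to I_{\mathit{entry}}$;
- **(Step)** $I_q\wedge\mathit{step}_e\to I'_{r}$, for each edge $e$ from $q$ to $r$;
- **(Good)** $I_q\to\mathit{Good}_q$, for each node $q$.

In (Step), the primed state has its own copy of the library. The two states share $\mathit{nil}$, the data relations, the frozen copies and the definitions used by $\alpha^0$.

**Theorem 6.1.** *Let $P$ be a program as above, and let $\alpha,\beta$ be assertions of Section 3.2. The triple $\{\alpha\}\,P\,\{\beta\}$ is feasibly valid if and only if it has an annotation over logged states whose verification conditions are all provable.*

### 6.2 Soundness

Take such an annotation. In a model of $V^1$, take an execution that starts in the precondition. Add one new location for each state of the execution. Each new location has $\mathit{nil}$ program pointers, and behaves like $\mathit{nil}$ in the data relations.

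The data axioms still hold, because they do not use equality. The old locations are closed under the program pointers, so assertions keep their truth values and supports on them, at every stage of the iteration. Use the new locations, in order, as the log cells.

By the proof of Lemma 5.2, the standard expansions of these logged states, and of consecutive pairs of them, are inductive models. So the verification conditions hold in them. Whether the $i$-th state satisfies its invariant is a polynomial-time property of $i$ and the execution. By induction on $i$, the last state satisfies its invariant, and hence $\mathit{Good}_q$.

### 6.3 Completeness

***The invariant.*** For a program pointer $f$, let $\mathit{Wr}_f(t,u)$ say that the command $\mathit{tag}(t)$ wrote the field $f$ of $u$. Let $\mathit{new}_f(t)$ be the value written. Both can be read off the cell $t$ without quantifiers. Define

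$$\mathit{Cur}_f(t,u,v):=_{\mathit{lfp}}t\ne\mathit{nil}\wedge\mathit{ite}\Big(\mathit{prev}(t)=\mathit{nil},\ v=f^0(u),\ \mathit{ite}\big(\mathit{Wr}_f(t,u),\ v=\mathit{new}_f(t),\ \mathit{Cur}_f(\mathit{prev}(t),u,v)\big)\Big),$$

$$\mathit{Run}(t):=_{\mathit{lfp}}t\ne\mathit{nil}\wedge\mathit{ite}\big(\mathit{prev}(t)=\mathit{nil},\ \mathit{Start}(t),\ \mathit{Next}(t)\wedge\mathit{Run}(\mathit{prev}(t))\big).$$

Here $\mathit{Start}(t)$ says that $t$ is tagged $\mathit{start}$ and records $\bar x^0$ and $\mathit{Sp}(\alpha^0)$.

The formula $\mathit{Next}(t)$ says that $\mathit{tag}(t)$ is an edge leaving the node recorded at $\mathit{prev}(t)$. It also says that the variables and allocated sets recorded in the two cells are related as the command prescribes, including its access condition. A read $x:=y.f$ is checked by $\mathit{Cur}_f(\mathit{prev}(t),\mathit{val}_y(\mathit{prev}(t)),\mathit{val}_x(t))$. Both $\mathit{Start}$ and $\mathit{Next}$ are quantifier-free.

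Let $\theta(u):=u\in A\wedge\neg\bigwedge_f\mathit{Cur}_f(\ell,u,f(u))$, and let $\mathit{Ex}_\theta$ search along all pointers of one logged state. Put

$$I_q:=\lceil\alpha^0\rceil\wedge\mathit{Log}(\ell)\wedge\mathit{Run}(\ell)\wedge(\ell\text{ records }q,\bar x,A)\wedge\neg\mathit{Ex}_\theta(\ell).$$

By Theorem 4.2, it suffices to check the verification conditions in an inductive model $M$. We first show that, given the other conjuncts, the last conjunct is equivalent to

$$\forall u\in A.\ \bigwedge_f\mathit{Cur}_f(\ell,u,f(u)). \tag{4}$$

If (4) holds, the empty set is a pre-fixpoint for $\mathit{Ex}_\theta$, so $\mathit{Ex}_\theta$ is empty.

Conversely, let $Z$ be the set where $\mathit{Ex}_\theta$ fails. It is closed under pointers, and none of its elements satisfies $\theta$. By induction on assertions (Appendix B), a true assertion with arguments in $Z\cup\{\mathit{nil}\}$ has the members of its support in $Z$. A step can add only some $\mathit{val}_x(t)$ to the allocated set. So induction on $\mathit{Run}$ shows that $\mathit{Run}(t)$ and $t\in Z$ imply $\mathrm{mem}(\mathit{al}(t))\subseteq Z$. For $t=\ell$ this gives (4).

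***(Init).*** Since $\bar f^0=\bar f$, induction on assertions shows that the frozen copy of a true assertion is true and has the same support. The other conjuncts, and (4), follow by unfolding.

***(Step).*** Induction on $\mathit{Log}$ shows that if $\mathit{Log}(t)$ and $\ell'\notin\mathit{Sp}_{\mathit{Log}}(t)$, then $\mathit{Log}$, $\mathit{Sp}_{\mathit{Log}}$, $\mathit{Cur}_f$ and $\mathit{Run}$ agree at $t$ with their primed copies. Indeed, their bodies read ghost fields only at $t$ and $\mathit{prev}(t)$, and both differ from $\ell'$.

Apply this to $t=\ell$, and unfold at $\ell'$. We obtain $\mathit{Log}'(\ell')$ and $\mathit{Run}'(\ell')$, using (4) if the command is a read.

For the primed form of (4), take $u\in A'$. If the step wrote the field $f$ of $u$, then $\mathit{Cur}'_f$ holds of the value written. Otherwise $u\in A$ and $f'(u)=f(u)$, so (4) applies.

***(Good).*** Assume $I_q$, and let $L=\mathrm{mem}(\mathit{Sp}_{\mathit{Log}}(\ell))$. Let $C$ be the union of $\{\mathit{nil},\bar x^0\}$, $\mathrm{mem}(\mathit{Sp}(\alpha^0))$, $L$, and the sets $\mathit{val}_x(L)$. Let $B$ be the union of $C$ and its images under all pointers. Lemmas 5.3 and 5.4 provide a model $K$. Induction below $n$ in $K$ applies to properties definable in $M$.

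In $K$, let $m+1$ be the cardinality of $L$, and let $t_j=\mathit{prev}^j(\ell)$. By induction on $j\le m$, the cell $t_j$ lies in $L$ and satisfies $\mathit{Log}$ and $\mathit{Run}$, and $\mathit{Sp}_{\mathit{Log}}(t_j)$ has $m+1-j$ members, all in $L$. It follows that $\mathit{prev}(t_m)=\mathit{nil}$.

Put $s_i=t_{m-i}$. Induction on $i$ gives two facts.

- The set $\mathit{al}(s_i)$ has its members in $C$, and is disjoint from any fixed named set without members. So it is solid.
- For each $u\in C$ there is exactly one $v$ with $\mathit{Cur}_f(s_i,u,v)$, and this $v$ lies in $B$.

Define the $i$-th state on $B$ as follows. Its pointers are given by $\mathit{Cur}_f(s_i,\cdot,\cdot)$ on $C$, and are $\mathit{nil}$ elsewhere. Its node and variables are those recorded at $s_i$, and its allocated set is $\mathrm{mem}(\mathit{al}(s_i))$. By $\mathit{Next}$, these states form an execution in $K$.

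The pointers of the first state agree with $\bar f^0$ on $C$, so that state satisfies the precondition, by Lemma 5.5. By feasible validity and (F2), the last state satisfies $\mathit{Good}_q$.

The last state has the variables of $M$ and the allocated set $\mathrm{mem}(A)$, so the access conditions hold in $M$. By (4), its pointers agree with those of $M$ on $\mathrm{mem}(A)$. If $q$ is the exit, apply Lemma 5.5 with $\mathrm{mem}(A)$ in place of $C$. Since $A$ is solid, we obtain $\lceil\beta\rceil\wedge\mathit{Sp}(\beta)=A$ in $M$. ∎

## 7 Related Work

The closest work is [17], from which we take the assertion language and the form of verification conditions. Löding, Madhusudan and Peña [16] prove that instantiation is complete for fixpoint semantics, and study the pre-fixpoint rule. There are related characterizations for functional programs [19] and for fold/unfold reasoning in separation logic [11]. These completeness theorems concern reasoning without induction. Lemma synthesis [18] is complete relative to a grammar of lemmas over the given definitions. By Theorem 2.1, no such grammar of location-quantified lemmas suffices for (1).

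Brotherston and Simpson [5] prove Henkin completeness for a sequent calculus whose induction formulas may contain quantifiers. Theorem 4.2 reaches a standard of this kind with quantifier-free proofs. Hetzl and Vierling [12] prove limits of quantifier-free induction for lists over fixed signatures. Replacing bounded quantifiers by recursive functions is familiar from the Boyer–Moore logic [4], and passing between universal theories and quantified ones through suitably saturated models is a standard technique [2]. Our setting has no witness functions, and Lemma 4.3(3) takes their place.

Immerman and Vardi showed that fixpoint logic expresses polynomial time on ordered finite structures [13, 23]. Cook and Kolokolova [9] turn a related descriptive characterization into a theory equivalent to PV, with arithmetic built in. In our setting the order, the numbers and finiteness all have to be obtained from the precondition. The conservation theorem (F2) goes back to Buss [6]. The lower bound in Theorem 2.1 is an application of Ajtai's theorem [1].

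Cook's relative completeness theorem for Hoare logic [8], and its version for existential fixpoint logic [3], assume an oracle for true assertions. Leivant [15] characterizes Hoare logic without an oracle, by second-order logic with first-order comprehension. Theorem 6.1 is a characterization in that spirit for heap programs with recursive assertions. Recording histories in ghost variables to obtain completeness is due to Owicki [20].

## 8 Conclusions

Quantifier-free lemmas with stratified auxiliary definitions are complete for induction with location quantifiers, over any background theory. For the pointer logic of Section 3.2, they have exactly the strength of feasible reasoning. In that logic, a valid verification condition that resists every choice of lemmas and definitions has no proof in $V^1$.

Our theorems concern the existence of proofs, and give no efficient way to find them. They do show that a feasibly complete synthesis tool must search for definitions. We leave open an exact arithmetic characterization for measures over linear arithmetic, and an extension of Theorem 6.1 to modular contracts for recursive procedures.

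## Appendix A: Additional Details from Section 2

*Proof of Theorem 2.1.* The predicates $\mathit{Even}_f$ and $\mathit{Odd}_f$ are defined like $\mathit{List}_f$, except that each calls the other and $\mathit{Odd}_f(\mathit{nil})$ is false. Entailment (1) is the heap VC with the single hypothesis $\mathit{Even}_f(a)\wedge\mathit{Odd}_g(b)$ and with $\beta=\mathit{false}$.

By induction on the stages of the iteration, $V^1$ proves that the support of a true $\mathit{Even}$ atom has even cardinality, and that of a true $\mathit{Odd}$ atom has odd cardinality. So (1) is feasibly valid, and it is provable by Theorem 5.1.

For the lower bound we use the following form of Ajtai's theorem [1]; see also [14, 21]. *There is a model of arithmetic with an additional relation $\pi$ and an element $n$, which satisfies induction for all bounded formulas involving $\pi$, and in which $\pi$ is a bijection from $[1,n]$ onto $[1,n+1]$.*

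Let $\pi_f$ and $\pi_g$ be the identity on $[1,n]$ and $\pi$, assigned so that the largest value of $\pi_f$ is even. The largest value of $\pi_g$ is then odd. Extend both by $0\mapsto0$.

Take $\mathit{Loc}=[0,n]$ and $\mathit{nil}=0$, and let $\mathit{Set}$ consist of all subsets of $\mathit{Loc}$. For $h\in\{f,g\}$, put $h(0)=0$ and

$$h(u)=\pi_h^{-1}(\pi_h(u)-1)\qquad(u\ne0).$$

Let $\mathit{Even}_h(u)$ and $\mathit{Odd}_h(u)$ express the parity of $\pi_h(u)$. Give both the support $\{v:1\le\pi_h(v)\le\pi_h(u)\}$. The support equations and fixpoint equations hold.

Every formula over this structure translates to a bounded formula involving $\pi$. So induction on $\pi_h(u)$ shows that every definable pre-fixpoint contains these predicates. That is, the induction schema holds.

Finally, let $a$ and $b$ be the locations at which $\pi_f$ and $\pi_g$ are largest. Then $\mathit{Even}_f(a)$ and $\mathit{Odd}_g(b)$ hold, and both supports are $[1,n]$. So (1) fails. ∎

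## Appendix B: Details for Section 5

***Induction on assertions.*** There is no disjunction, so a true assertion is true in all the parts that it evaluates. For $\mathit{ite}$, this means the selected branch.

Suppose that a definable property is attached to each assertion, and that a call has the property exactly when its body does. Suppose also that a true assertion has the property whenever its evaluated parts do. Then every true assertion has it. Indeed, structural induction on the bodies shows that the true calls with the property form a definable pre-fixpoint. So all true calls have it, and structural induction covers the remaining assertions.

### B.1 Proof of Lemma 5.3

Fix a named set $z$ without members. Singletons are atoms, so they are disjoint from $z$, and disjointness from $z$ is preserved by unions. Induction on assertions gives solidity.

Next we define an order. The *concatenation* of strict linear orders $(U,<_1)$ and $(V,<_2)$ is the relation

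$$u<_1v\ \vee\ (u\in U\wedge v\in V\setminus U)\ \vee\ (u,v\notin U\wedge u<_2v).$$

It is a strict linear order on $U\cup V$, and it is positive in $<_1$ and $<_2$. Attach a relation $<_\alpha$ on the members of $\mathit{Sp}(\alpha)$ to each assertion:

- for $\delta$, the empty relation;
- for a binary connective, the concatenation of the relations of the two parts;
- for a dereference of $x$, the concatenation of $\{x\}$ with the relation of the body;
- for $\mathit{ite}$, the relation of the selected branch;
- for $R(\bar x)$, an unknown relation $O_R(\bar x,\cdot,\cdot)$.

The system $O_R\Leftarrow{<_{\rho_R}}$ is an existential operator, so it has a definable fixpoint. By induction on assertions, $<_\alpha$ is a linear order on the members of the support whenever $\alpha$ is true.

Fix the resulting order $\prec$ for the given assertion, and a definable subset $Y$ of its domain. Consider the following property of a set $s$: the set $Y\cap\mathrm{mem}(s)$ is empty, or has a $\prec$-least and a $\prec$-greatest element. It holds for $\emptyset$ and for singletons, and it is preserved by unions. By a second induction on assertions, it holds for the support of every true assertion, and in particular for the given one. ∎

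### B.2 Proof of Lemma 5.4

If $B$ has one element, take the standard model and $n=1$. Otherwise fix an order witnessing that $B$ is definably finite, and call its least element $0$.

***Numbers and sets.*** Let $W_k$ be $B^k$ in lexicographic order. Identify it with the proper initial segment $\{0\}\times B^k$ of $W_{k+1}$. The numbers of $K$ are the elements of $W=\bigcup_kW_k$. Its sets are the definable subsets of the $W_k$.

Each $W_k$ is definably finite. Hence $W$ is a discrete order with a least element and no greatest element, every nonempty set of $K$ has a maximum, and induction along $W_k$ holds for definable properties. Write $x^+$ for the successor of $x$. Let $n$ be the least element outside $W_1=B$.

***Addition and multiplication.*** On each $W_l$, take a definable fixpoint of the existential operator

$$\mathit{Add}(x,y,z)\Leftarrow(y=0\wedge z=x)\vee\exists p,r.\ y=p^+\wedge z=r^+\wedge\mathit{Add}(x,p,r),$$

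$$\mathit{Mul}(x,y,z)\Leftarrow(y=0\wedge z=0)\vee\exists p,r.\ y=p^+\wedge\mathit{Mul}(x,p,r)\wedge\mathit{Add}(r,x,z).$$

By induction on $y$, these relations are graphs of partial functions, the functions on $W_{l+1}$ extend those on $W_l$, and $x\le x+y$ wherever the sum is defined.

For $x,y\in W_k$, let $[y,x]\in W_{2k}$ be the concatenated tuple, so that $[0,x]=x$. In $W_{2k}$, the following values exist and satisfy the stated bounds.

1. $x+y\le[y,x]$. This follows by induction on $y$, since $[y,x]<[y^+,x]$.
2. $a+x\le[y,x]$ whenever $a\le[y,0]$. This follows by induction on $x$.
3. $x\cdot y\le[y,0]$. This follows by induction on $y$, since the second bound gives $x\cdot y+x\le[y,x]<[y^+,0]$.

So both operations are total on $W$, and the basic axioms in (F1) hold.

***Comprehension.*** Take a $\Sigma^B_0$ formula, with parameters and with a bound on its free variable. By the bounds above, all its variables and terms take their values in a single $W_l$. On $W_l$, the operations and the set parameters are definable in $M$. So the formula defines a set of $K$.

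The pairing functions are likewise definable on $B$. Hence the relations on $[0,n)$ coded in $K$ are exactly the definable ones.

***Circuit evaluation.*** A monotone circuit has gates $0,\dots,a-1$, where gate $0$ is false and gate $1$ is true. A set $N$ marks the conjunction gates, and the other gates are disjunctions. The inputs of $x$ are the $y<x$ with $E(y,x)$. On a large enough $W_l$, take a definable fixpoint of

$$Y(x)\Leftarrow x=1\vee\Big(2\le x<a\wedge\big((N(x)\wedge Z(x,x))\vee(\neg N(x)\wedge\exists y<x.\ E(y,x)\wedge Y(y))\big)\Big),$$

$$Z(x,j)\Leftarrow j=0\vee\exists i.\ j=i^+\wedge Z(x,i)\wedge(\neg E(i,x)\vee Y(i)).$$

By induction on $j$, $Z(x,j)$ holds exactly when every $i<j$ with $E(i,x)$ lies in $Y$. So $Y$ evaluates the circuit, and $K\models\mathit{VP}$ by (F1). ∎

### B.3 Proof of Lemma 5.5

The relations of the standard expansion of $S$ lie in $K$, so they are definable in $M$. Conversely, the definable relations of $M$, restricted to $B$, lie in $K$. Each of the two structures therefore admits induction on assertions for properties that mention the other. In both, the supports of true assertions are solid.

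Let $M_1,M_2$ be the two structures, in either order. We show by induction on the assertions true in $M_1$ that, if the arguments lie in $B$ and the members of the support lie in $C$, then the assertion is true in $M_2$ and its support has the same members.

- A formula $\delta$ has the same value in both structures. In particular, an $\mathit{ite}$ selects the same branch.
- For a dereference of $x$, we have $x\in C$. So $f(x)$ is the same in both structures and lies in $B$, and the induction hypothesis applies to the body.
- For a binary connective, the hypothesis applies to both parts. The required disjointness or equality of supports holds in $M_1$, so it holds for their members. By solidity it holds in $M_2$.
- A call has the truth value and support of its body in both structures.

Taking the two orders gives the two directions of the lemma. ∎
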